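\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assu}{Assumption}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}

\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\spn}{\mathrm{span}}
\newcommand{\cum}{\mathrm{cum}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\wh}{\widehat}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Lead--Lag Percolation for Clustering Gaussian Time Series with Weak Factors:\\ an Algorithm and a Matching Low-degree Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the clustering of $p$ time series driven by strong common factors and by cluster-specific factors that lie far below the detection level of principal components. With independent factors this is a sparse principal component problem of the kind believed to be computationally hard. We show that lead--lag dependence among the factors can remove the difficulty, and we determine for which clusters it does so. The model is Gaussian, with clusters of a common and known order of size, white noise of known variance, and fewer factors than observations. The answer is a percolation process: start from the common factors, and add a cluster whenever the part of its signal that is predictable from the factors already added exceeds a threshold. Let the sample size exceed an explicit multiple, between one and three, of the size that would be needed if all the factors were observed. For thresholds above an explicit critical value, a polynomial-time algorithm recovers every cluster reached, without knowing the number of clusters or the dependence structure. For thresholds below that value, and cross-sectionally independent noise, no polynomial of degree $p^c$ has nontrivial accuracy on any cluster that is not reached, although exhaustive search recovers them all. In an example, lagged correlation lowers the sample size by a power of $p$, from the low-degree barrier to the information-theoretic limit, including its constant.
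\end{abstract}

\section{Introduction}\label{sec1}

Large panels of time series often fall into groups, such as industries or regions, whose members respond to shocks of their own as well as to shocks felt by the whole panel. Ando and Bai (2017) described such panels by common and cluster-specific factors with unknown memberships. Zhang, Pan, Yao and Zhou (2021), building on Lam and Yao (2012), allowed the number of clusters to diverge, some series to stay unclustered, and all the factors to depend on each other. They separate the two kinds of factors by their strength and read the clusters from estimated eigenvectors. For this the cluster-specific factors must stand out in the sample spectrum.

Many clusters that are statistically identifiable do not stand out. Suppose a cluster has $m=p^{1-\delta}$ members and its factors contribute a small variance $\theta$ to each. If the factors were observed, the members could be picked out from about $2\delta\theta^{-1}\log p$ observations. The eigenvalue $m\theta$, however, leaves the noise spectrum only when the sample size $n$ reaches the order $p/(m\theta)^2$ (see Onatski 2012), and covariance thresholding needs the order $\theta^{-2}$ (Deshpande and Montanari 2016). Below both orders lies the hard regime of sparse principal component analysis. The evidence for hardness comes from reductions (Berthet and Rigollet 2013, Brennan and Bresler 2019) and from lower bounds for low-degree polynomials (Ding et al.\ 2019). Related bounds for clustering are given by Even et al.\ (2025) and Carpentier and Verzelen (2026). These results concern a single hidden factor or independent ones.

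Factors in time series panels are seldom independent, and an example of Zhang et al.\ (2021) suggests that this matters. In their Example 1 a weak factor is correlated with a lag of the common factor, and one eigenvalue of the Lam--Yao matrix is inflated by a power of $p$. They present this as an obstacle to counting factors. It also shows that a strong factor can expose a weak one. The weak factor, once estimated, may in turn expose another.

We determine how far this process goes. Start with the common factors. Add a cluster if the part of its signal that can be predicted from the leads and lags of the factors already added has a sum of squares above $s\log p$, and repeat until nothing changes. Under the Gaussian model of Section \ref{sec2}, with $n$ of the order $\theta^{-1}\log p$ and above an explicit constant multiple of it, there is an explicit $s_*$ with the following properties.
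\begin{itemize}
\item For $s>s_*$, a polynomial-time algorithm recovers all the clusters reached, their numbers of factors and their factor spaces. It reports no spurious cluster (Theorem \ref{th1}).
\item For $s<s_*$ and cross-sectionally independent noise, no polynomial of degree $p^c$ does appreciably better on any other cluster than declaring it empty. This holds even if the factors and members of the clusters reached are revealed (Theorem \ref{th2}).
\item Exhaustive search recovers all the clusters, reached or not (Theorem \ref{th3}).
\end{itemize}
If the nonzero correlations between factors are not small, the answer is simpler over a polynomial range of longer samples. The dividing line is then the connected component of the common factors in the lead--lag graph (Theorem \ref{th4}).

One round of our algorithm screens the series and applies principal components to those retained. This is the supervised principal component method of Bair et al.\ (2006), used for weak factors by Giglio et al.\ (2025); see also Hou et al.\ (2026). The closest earlier result is that of Azar and Nadler (2024). They show that a few labels followed by principal components overcome the computational barrier for a two-component sparse mixture, and they prove a low-degree bound for detection. Our problem differs in three respects. First, there is no response and no label. The supervising variable is an unknown combination of lags of latent factors. Secondly, the process may take a power of $p$ rounds, all on the same observations, so errors must not accumulate and fresh data cannot be spent on each round. Thirdly, the lower bound must hold for recovery, among many hidden factors that depend on each other.

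Recovery that spreads from a seed until it attains the statistical limit is known in coding theory as threshold saturation (Kudekar et al.\ 2011), and it serves as a proof device for low-rank estimation in Barbier et al.\ (2016). There the coupling is designed and known, whereas here it is the unknown dynamics of the panel. Testing candidate centres by counting is borrowed from the mixture literature (Romanov et al.\ 2022). Our lower bound rests on the cumulant inequality of Schramm and Wein (2022), with conditioning on latent labels as in Even et al.\ (2025).

Section \ref{sec2} gives the model and defines the percolation. Section \ref{sec3} describes the algorithm, Section \ref{sec4} its guarantee, and Section \ref{sec5} the lower bounds. Section \ref{sec6} lists the limitations. The proofs are in the Supplementary Material at the end of the paper.

We write $\|\cdot\|$ for the Euclidean and operator norms, $P_V$ for the orthogonal projection onto a subspace $V$, and $x_+=\max(x,0)$. The letter $C$ denotes positive constants that do not depend on $p$ and may change from line to line. All limits are taken as $p\to\infty$.

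\section{Models}\label{sec2}

For $1\le t\le n$ and $1\le i\le p$ we observe
\begin{equation}\label{model}
y_{ti}=a_i^\top x_t+\theta^{1/2}\,b_i^\top z_{t,g_i}+\varepsilon_{ti}.
\end{equation}
Here $x_t\in\RR^{r_0}$ holds the common factors, $z_{t,j}\in\RR^{r_j}$ holds the factors of cluster $j$, and $g_i\in\{0,1,\dots,d\}$ is an unknown label. Put $G_j=\{i:g_i=j\}$. The series in $G_0$ belong to no cluster, and for them the second term is absent. This is the model of Zhang et al.\ (2021) with the cluster loadings scaled by $\theta^{1/2}$.

\begin{assu}\label{as1}
The pairs $(g_i,b_i)$ are i.i.d. The probabilities $\pi_j=P(g_i=j)$ satisfy $\pi_0\ge 1/C$ and $1/C\le p^{\delta}\pi_j\le C$ for $1\le j\le d$. Given $g_i=j\ge1$, the law of $b_i$ belongs to a fixed finite family. Its support $\cB_j$ is compact, excludes $0$ and spans $\RR^{r_j}$, and the lines through the points of $\cB_j$ form a connected subset of projective space.
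\end{assu}

The last condition prevents a cluster from splitting into smaller ones. It is automatic when $r_j=1$. Let $b_-$ and $b_+$ be the smallest and the largest norm attained in the supports of the family.

For $R\subset\{1,\dots,d\}$, consider all coordinates of $x_t$ and $z_{t,j}$ with $j\in R$ and $t\in\mathbb Z$. Let $\cF_R$ be the $\sigma$-field they generate and $\Gamma_R$ their infinite covariance matrix.

\begin{assu}\label{as2}
The process $f_t=(x_t^\top,z_{t,1}^\top,\dots,z_{t,d}^\top)^\top$ is centred, stationary and Gaussian, with $1\le r_0\le C$, $\var(z_{t,j})=I$ and $\cov(x_t,z_{t,j})=0$. Every $\Gamma_R$ is invertible. In each row of $\Gamma_R$ and of $\Gamma_R^{-1}$, the absolute entries weighted by one plus the absolute time lag sum to at most $C$.
\end{assu}

\begin{assu}\label{as3}
The vectors $(\varepsilon_{t1},\dots,\varepsilon_{tp})^\top$ are i.i.d.\ $N(0,\Psi)$, where $\Psi$ has unit diagonal and $\|\Psi\|\le C$. The noise, the factors and the pairs $(g_i,b_i)$ are independent. The $a_i$ are nonrandom, $\|a_i\|\le C$, and the smallest eigenvalue of $\sum_i a_ia_i^\top$ is at least $p/C$.
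\end{assu}

\begin{assu}\label{as4}
For a constant $\gamma>0$, $\theta=p^{-\gamma}$ and $r_1+\dots+r_d=O(p^\gamma)$. The constant $\alpha=1-\delta-\gamma$ satisfies $0<\alpha<\delta$.
\end{assu}

Except in Theorem \ref{th4}, the sample size is
\begin{equation}\label{size}
n=\lceil\beta\,\theta^{-1}\log p\rceil,\qquad \beta>0\ \text{fixed}.
\end{equation}

\begin{rmk}
(i) A cluster-specific factor contributes an eigenvalue of the order $\theta p^{1-\delta}=p^\alpha$. So $\alpha>0$ says that it is a factor and not part of the noise. The condition $\alpha<\delta$ puts it below the spectral detection level $(p/n)^{1/2}=p^{(\alpha+\delta)/2+o(1)}$.

(ii) The condition $\cov(x_t,z_{t,j})=0$ concerns lag zero only. A contemporaneous regression of $z_{t,j}$ on $x_t$ cannot be told apart from the term $a_i^\top x_t$.

(iii) The summability in Assumption \ref{as2} implies that the spectrum of $\Gamma_R$ lies in $[1/C,C]$. By a Neumann series, it holds if the factors have unit variances and the weighted off-diagonal row sums are at most some $q<1$. Example 1 below allows stronger dependence.
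\end{rmk}

The predictable signal of cluster $j$, given the common factors and the clusters in $R$, is measured by
\begin{equation}\label{vj}
v_j(R)=\max_{b\in\cB_j}\var\{E(b^\top z_{t,j}\mid\cF_R)\}.
\end{equation}
It increases with $R$. For $h\ge0$, start from $R=\emptyset$ and keep adding any $j$ with $v_j(R)>h$. Denote the final set by $\cR(h)$. By monotonicity it does not depend on the order of the additions, and it is the smallest set $R$ such that $v_j(R)\le h$ for all $j\notin R$. This is a bootstrap percolation seeded by the common factors.

The critical value of $h$ will be $s_*/\beta$, where
\begin{equation}\label{sstar}
s_*=\begin{cases}\delta-\alpha,&\alpha\ge\delta/3,\\[2pt] 2(\sqrt{\alpha+\delta}-\sqrt\alpha)^2,&\alpha<\delta/3.\end{cases}
\end{equation}
We also need
\[
t_*=\min\{2\sqrt{\delta-\alpha},\ \sqrt{2(\alpha+\delta)}\},\qquad
\beta_*=\begin{cases}2\delta,&\alpha\ge\delta/2,\\[2pt] \{t_*+(t_*^2-2\delta)^{1/2}\}^2,&\alpha<\delta/2.\end{cases}
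\]
Direct calculation gives $2\delta\le\beta_*\le6\delta$ and
\begin{equation}\label{ident}
s_*=\max_{0<a\le1}\frac{2(\delta a-\alpha)}{a(1+a)},\qquad
\frac{t_*^2}{2}-(t_*-\sqrt{s_*})^2=\delta-\alpha,\qquad
1-\frac{t_*^2}{2}\ge\gamma .
\end{equation}

\section{A clustering algorithm}\label{sec3}

The algorithm uses $\delta$ and a small tuning constant $\eta>0$. Put $K=\lceil\eta^{-5}\rceil$. Each series is regarded as a point
\[
Y_i=(\log p)^{-1/2}(y_{1i},\dots,y_{ni})^\top\in\RR^n .
\]
The shift $L^k$ acts on $\RR^n$ by $(L^ku)_t=u_{t-k}$, with zeros where $t-k$ is out of range. For a subspace $V$, let $\cN(V)$ be an $\eta$-net of $\{c\in V:\|c\|\le1/\eta\}$ whose size depends only on $\eta$ and $\dim V$. For $c\in V$ define the screened set
\[
S(V,c)=\{i:\|P_VY_i-c\|\le\eta\}.
\]

\begin{description}
\item[Step 1] (Common factors.) Let $H$ be the span of the eigenvectors of $\sum_iY_iY_i^\top$ with eigenvalues above $p$, and fix an orthonormal basis of $H$. For $V\subset H^\perp$ and $c\in V$, compress $\sum_{i\in S(V,c)}Y_iY_i^\top$ to $(H+V)^\perp$. Let $U(V,c)$ be the span of $V$ and of the $K$ leading eigenvectors of the compressed matrix.

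\item[Step 2] (A test for signal paths.) For nonzero $c\in H^\perp$ put $U_c=U(\spn(c),c)$. The vector $c$ \emph{passes} if
\[
\sqrt{2\delta}+\sqrt\eta\le\|c\|\le1/\eta\qquad\text{and}\qquad |S(U_c,c)|\ge p^{1-\delta-3\eta^2}.
\]

\item[Step 3] (Propagation.) Begin with an empty library. Choose at most $K$ vectors $L^ku$, where $|k|\le K$ and $u$ is a library vector or a basis vector of $H$. Let $V$ be the span of their projections on $H^\perp$, and skip it if $V=\{0\}$. For each $c\in\cN(V)$ and each $c'\in\cN(U(V,c))$, add $c'$ to the library if it passes and is farther than $12\eta$ from every library vector. Continue until all choices have been processed or the library has $p$ elements.

\item[Step 4] (Clusters.) Join two library vectors if the absolute cosine of their angle is at least $1-\eta$. Each connected component defines a group $\wh G$. It consists of those $i$ with $\|P_{U_c}Y_i-c\|\le16\eta$ for some $c$ in the component.

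\item[Step 5] (Cluster-specific factors.) For each group $\wh G$, count the eigenvalues of $\sum_{i\in\wh G}P_{H^\perp}Y_iY_i^\top P_{H^\perp}$ above $\eta|\wh G|$. The count estimates the number of factors of the group, and the corresponding eigenvectors estimate the span of its factor paths.
\end{description}

\begin{rmk}
(i) For fixed $\eta$ the nets have bounded size and Step 3 has $p^{O(K)}$ choices. The number of operations is therefore polynomial in $p$.

(ii) The screen need not retain most of a cluster, and what it retains need not be pure. Principal components succeed once the $N$ retained members satisfy $N^2\gg n(n+|S|)$. A screen at level $t$ along a predictor with signal $s$ keeps about $p^{1-t^2/2}$ unrelated series and $p^{1-\delta-(t-\sqrt s)^2/2}$ members. Optimising over $t$ leads to $t_*$ and $s_*$. The calculation parallels that for higher criticism (Donoho and Jin 2004).

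(iii) The accuracy of a vector that passes Step 2 does not depend on how it was proposed. This is why errors do not build up along the propagation.
\end{rmk}

\section{Asymptotic properties on clustering}\label{sec4}

Let $Z_j$ be the $n\times r_j$ matrix with rows $z_{t,j}^\top$, and $P_j$ the projection on its column space. We say that the output \emph{recovers} $R$ if its groups can be labelled one-to-one by a set $\wh R$, with $R\subset\wh R\subset\{1,\dots,d\}$, so that uniformly in $j\in\wh R$
\begin{equation}\label{recover}
|\wh G_j\,\triangle\,G_j|\le p^{-\eta^2/3}|G_j|,\qquad \wh r_j=r_j,\qquad \|\wh P_j-P_j\|=o(1).
\end{equation}
Here $\wh r_j$ and the projection $\wh P_j$ come from Step 5. In particular, every reported group corresponds to a true cluster.

\begin{theorem}\label{th1}
Let Assumptions \ref{as1}--\ref{as4} and \eqref{size} hold, with $\beta b_-^2>2\delta$. Fix $\epsilon>0$ and let $\eta$ be a sufficiently small constant. With probability tending to one:
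\begin{enumerate}
\item[{\rm(i)}] the algorithm recovers $\cR(\{2(\delta-\alpha)+\epsilon\}/\beta)$;
\item[{\rm(ii)}] if also $\beta b_-^2>\beta_*$, it recovers $\cR((s_*+\epsilon)/\beta)$.
\end{enumerate}
\end{theorem}

\begin{rmk}
(i) The extra condition in part (ii) is void when $\alpha\ge\delta/2$. Otherwise it ensures that the members of clusters already found do not crowd the screened set.

(ii) The number of rounds is unrestricted and may equal $d$. When the percolation reaches every cluster, the number of groups is a consistent estimator of $d$.

(iii) Zhang et al.\ (2021) ask how clustering errors affect the estimation of the factor structure within a cluster. In the present setting, \eqref{recover} shows that they do not harm the consistency of $\wh r_j$ or $\wh P_j$ for any reported cluster.
\end{rmk}

\section{Asymptotic lower bounds}\label{sec5}

We use low-degree polynomials as the model of efficient estimation. They approximate standard spectral and message-passing methods; see Schramm and Wein (2022). Since our algorithm works in many rounds, we grant a competitor everything that the earlier rounds could have found.

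An \emph{$R$-assisted polynomial} is a polynomial in the $y_{ti}$ whose coefficients are arbitrary measurable functions of $\cF_R$, of the sets $G_k$ with $k\in R$, and of the loadings of their members. The coefficients may also depend on all model parameters. To fix which cluster is meant, we reveal one member by conditioning on $g_2=j$. The target is $\xi=1(g_1=g_2)$. The trivial estimator $F=0$, which declares that the cluster has no other member, has risk $\pi_j$.

\begin{theorem}\label{th2}
Let Assumptions \ref{as1}--\ref{as4} and \eqref{size} hold, with $\Psi=I$. Fix $0<\epsilon<s_*$ and put $R=\cR((s_*-\epsilon)/\beta)$. There is $c_0>0$ such that, for all large $p$, all clusters $j\notin R$ and all $R$-assisted polynomials $F$ of degree at most $p^{c_0}$,
\begin{equation}\label{hard}
E\{(F-\xi)^2\mid g_2=j\}\ge(1-p^{-\alpha})\pi_j .
\end{equation}
\end{theorem}

Theorems \ref{th1}(ii) and \ref{th2} involve the same percolation and the same constant. The next result shows that this barrier is not statistical, and locates the statistical one.

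\begin{theorem}\label{th3}
Let Assumptions \ref{as1}--\ref{as4} and \eqref{size} hold.
\begin{enumerate}
\item[{\rm(i)}] Let $\beta b_-^2>2\delta$ and let $\eta$ be sufficiently small. If Step 3 is run with all $c'\in\cN(H^\perp)$ as candidates, the output recovers $\{1,\dots,d\}$ with probability tending to one.
\item[{\rm(ii)}] Let $\beta b_+^2<2\delta$ and $\Psi=I$. Then $E\{(F-\xi)^2\mid g_2=j\}\ge(1-o(1))\pi_j$ for all clusters $j$ and all measurable functions $F$ of the data and of all the factors.
\end{enumerate}
\end{theorem}

The \emph{lead--lag graph} has one vertex for the common factors and one for each cluster. Two vertices are joined if their factor processes are not independent. Let $R_0$ be the set of clusters in the connected component of the common factors.

\begin{theorem}\label{th4}
Let Assumptions \ref{as1}--\ref{as4} hold. Suppose that across each edge some pair of coordinates has absolute correlation at least a constant $\rho_0>0$ at some lag.
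\begin{enumerate}
\item[{\rm(i)}] There are constants $\beta_0$ and $\eta$ with the following property. Let $n\ge n_0=\lceil\beta_0p^\gamma\log p\rceil$. Apply the algorithm to the first $n_0$ observations, choosing a single vector at a time in Step 3. With probability tending to one it recovers $R_0$ in $O(dpn_0^2)$ operations.
\item[{\rm(ii)}] Let $\Psi=I$ and $n\le p^{\gamma+\min(\gamma,\,\delta-\alpha)-\epsilon}$ for some $\epsilon>0$. Then the conclusion of Theorem \ref{th2} holds with $R=R_0$.
\end{enumerate}
\end{theorem}

\noindent{\bf Example 1}. Let all $r_j=1$ and $b_i=\pm1$. Let $x_t$ and $u_{t,j}$ be independent $N(0,1)$, and for a fixed $0\le\rho<1$ put
\[
z_{t,0}=x_t,\qquad z_{t,j}=\rho z_{t-1,j-1}+(1-\rho^2)^{1/2}u_{t,j},\quad 1\le j\le d .
\]
Along the lines on which $t-j$ is constant, the factors form independent Gaussian Markov chains. Hence the entries of $\Gamma_R$ and $\Gamma_R^{-1}$ decay geometrically in the lag, and Assumption \ref{as2} holds. We have $v_j(\emptyset)=\rho^{2j}$ and $v_j(\{1,\dots,j-1\})=\rho^2$. So $\cR(h)$ contains every cluster if $h<\rho^2$, and none otherwise.

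Take $\delta=1/3$, $\gamma=1/2$ and $d\asymp p^{1/3}$, so that $\alpha=s_*=1/6$ and $\beta_*=2/3$. For $\rho>0$, Theorems \ref{th1}--\ref{th3} give the threshold
\[
n\sim\max\Big\{\frac23,\ \frac1{6\rho^2}\Big\}\,p^{1/2}\log p .
\]
Above it, all clusters are recovered in polynomial time. Below it, low-degree polynomials recover none. For $\rho\ge1/2$ the threshold could not be improved by observing the factors and using unlimited computation. For $\rho=0$, Theorem \ref{th4}(ii) shows that low-degree polynomials fail up to $n=p^{2/3-\epsilon}$. The law of a single cross-section is the same for every $\rho$, so the whole gain comes from the time ordering.

The same mechanism is present in Example 1 of Zhang et al.\ (2021). In their notation, the residual of $z_{1,t}$ on $x_t$ has covariance with $x_{t-1}$ proportional to $(a_2-a_1)(1-a_1a_2)$. Their condition for the inflated eigenvalue is exactly that this covariance is nonzero.

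\section{Miscellaneous comments}\label{sec6}

\noindent{\bf Scope of the lower bound}. Theorems \ref{th2} and \ref{th4}(ii) are unconditional statements about assisted polynomials. They are evidence, and not a proof, that no polynomial-time method succeeds.

\smallskip\noindent{\bf A remaining range}. If $\alpha<\delta/2$ and $2\delta<\beta b_-^2\le\beta_*$, our results place the critical constant only between $s_*$ and $2(\delta-\alpha)$. We also do not treat partial recovery of a cluster when $\beta b_-^2\le2\delta\le\beta b_+^2$.

\smallskip\noindent{\bf Assumptions and computation}. Our factors are much weaker than those of Zhang et al.\ (2021), but their noise may be non-Gaussian and serially correlated, so neither setting contains the other. The exponent in the running time of Theorem \ref{th1} and the constant in Theorem \ref{th4}(i) are large. The algorithm is meant to locate the boundary, and we make no claim about its finite-sample performance.

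\section*{Supplementary Material}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Put $m=p^{1-\delta}$, so that $n=mp^{-\alpha+o(1)}$ under \eqref{size}. In Sections A.1--A.4 the conditions of Theorem \ref{th1} hold. Decreasing $\epsilon$ strengthens that theorem, so we may assume
\[
\sigma_0:=\{2(\delta-\alpha)+\epsilon/2\}^{1/2}<\min(t_*,\sqrt{2\delta}).
\]
Constants $C$ may depend on $\beta$ and $\epsilon$ but not on $\eta$, and $\eta$ is small in terms of them. Terms $o(1)$, and counts described as bounded, may depend on $\eta$. They are uniform over all clusters, subspaces and vectors involved.

We use the following bound of Laurent and Massart (2000, Lemma 1). If $w\sim N(0,\Omega)$ in $\RR^k$ and $x>0$, then with probability at least $1-2e^{-x}$,
\begin{equation}\label{LM}
\big|\,\|w\|^2-\mathrm{tr}\,\Omega\,\big|\le2\|\Omega\|(\sqrt{kx}+x).
\end{equation}

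\subsection*{A.1 Factor paths and cells}

Let $X$ have rows $x_t^\top$, and put $Z=(Z_1,\dots,Z_d)$.

\begin{lemma}\label{l1}
With probability tending to one the following hold.
\begin{enumerate}
\item[{\rm(a)}] Let $M$ consist of the columns of $L^k(X,Z)$, $|k|\le K$, and let $\Sigma$ be the covariance matrix of $(f_{t-k})_{|k|\le K}$. Then $\|M^\top M/n-\Sigma\|=o(1)$.
\item[{\rm(b)}] For all $j\ge1$, $|G_j|\le Cm$ and the smallest eigenvalue of $\sum_{i\in G_j}b_ib_i^\top$ is at least $m/C$.
\item[{\rm(c)}] $\dim H=r_0$, $\|P_{H^\perp}X\|\le C$ and $\|P_HZ\|=o(\sqrt n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a fixed unit vector $\phi$, the vector $M\phi$ is Gaussian. Its covariance has norm at most $C(2K+1)$ and trace $n\phi^\top\Sigma\phi+O(1)$. By Assumption \ref{as4}, $M$ has $o(n)$ columns, so the unit sphere has a $1/4$-net of size $e^{o(n)}$. Applying \eqref{LM} on this net with a suitable $x=o(n)$ gives (a). Part (b) follows from Bernstein's inequality, since $\cB_j$ spans $\RR^{r_j}$.

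For (c), write the $n\times p$ data matrix as $XA^\top+E_0$, where $A$ has rows $a_i^\top$. By (a), (b) and Assumption \ref{as3}, $\|E_0\|\le C(\theta nm)^{1/2}+C\sqrt p\le C\sqrt p$ with probability tending to one. The $r_0$ nonzero singular values of $XA^\top$ are at least $\sqrt{np}/C$. Step 1 keeps the singular values above $(p\log p)^{1/2}$, so Weyl's inequality gives $\dim H=r_0$ and $\|P_{H^\perp}XA^\top\|\le2\|E_0\|$. Hence $\|P_{H^\perp}X\|\le C$. It follows that $P_H$ is within $o(1)$ of the projection on the columns of $X$. Finally, $\|X^\top Z\|=o(n)$ by (a).
\end{proof}

For $b\in\cB_j$ define the signal path $\mu(j,b)=(\theta/\log p)^{1/2}Z_jb$. Put $\mu_i=\mu(g_i,b_i)$, with $\mu_i=0$ on $G_0$. Then
\[
Y_i=w_i+e_i,\qquad w_i=(\log p)^{-1/2}Xa_i+\mu_i,\qquad e_i\sim N(0,I_n/\log p).
\]
Lemma \ref{l1} and the bounds on the spectrum of $\var(f_t)$ give, for all unit vectors $u$ and all $j\ne k$,
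\begin{gather}
\|\mu(j,b)\|^2=\{\beta+o(1)\}\|b\|^2,\qquad \sum_j\max_{b\in\cB_j}\ip{\mu(j,b)}{u}^2\le C,\label{bessel}\\
|\ip{\mu(j,b)}{\mu(k,b')}|\le(1-1/C)\,\|\mu(j,b)\|\,\|\mu(k,b')\|,\label{sep}\\
\|P_H\mu(j,b)\|=o(1),\qquad \|P_{H^\perp}w_i-\mu_i\|=o(1).\label{common}
\end{gather}
By \eqref{bessel}, the set
\[
J(u)=\{j:\max_{b\in\cB_j}|\ip{\mu(j,b)}{u}|>\eta\}
\]
has at most $C/\eta^2$ elements.

Partition $\cB_j$ into the Voronoi regions of a maximal $\eta/(5\sqrt\beta)$-separated subset. A \emph{cell} $I$ is the set of members of $G_j$ whose loadings fall in one region. Its \emph{centre} $\mu_I$ is the signal path of the point defining that region. Each cluster has a bounded number of cells. Every signal path from the region is within $\eta/4$ of $\mu_I$. Each region contains a relative neighbourhood of a support point, and so has positive probability. Hence, with probability tending to one, all cells have size $mp^{o(1)}$.

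\subsection*{A.2 Uniform bounds for the noise}

The subspaces used by the algorithm depend on the data through all earlier rounds. We therefore control the noise over all subspaces of bounded dimension at once.

\begin{lemma}\label{l2}
With probability tending to one, the following hold for all subspaces $V\subset\RR^n$ with $1\le\dim V\le2K$, all $c\in V$ with $\|c\|\le K$, all $0\le h\le K$, and all sets $I$ that are unions of cells, possibly together with $G_0$.
\begin{enumerate}
\item[{\rm(a)}] $\#\{i\in I:\|P_Ve_i\|\ge h\}\le(|I|p^{-h^2/2}+n)p^{o(1)}$.
\item[{\rm(b)}] $\#\{i\in I:\|P_Ve_i-c\|\le\eta/2\}\ge|I|p^{-\|c\|^2/2-o(1)}-np^{o(1)}$.
\item[{\rm(c)}] $\|\sum_{i\in T}e_ie_i^\top\|\le C(n+|T|)$ for all $T\subset\{1,\dots,p\}$, and $\|\sum_{i\in G_j}e_ie_i^\top\|=o(m)$ for all $j\ge1$.
\item[{\rm(d)}] For $S=S(V,c)$ and every unit vector $v\perp V$,
\[
\frac12\sum_{i\in S}\ip{w_i}{v}^2-\Phi\ \le\ \sum_{i\in S}\ip{Y_i}{v}^2-\frac{|S|}{\log p}\ \le\ 2\sum_{i\in S}\ip{w_i}{v}^2+\Phi,
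\]
where $\Phi=(\sqrt{n|S|}+n)p^{o(1)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on the factors and the pairs $(g_i,b_i)$. For (c), apply \eqref{LM} to $(\ip{e_i}{v})_{i\in T}$ for $v$ in a $1/4$-net of the sphere, of size $9^n$. Take $x=3(n+|T|\log p)$ for the first claim and $x=4n$ for the second, and use a union bound. In particular, we may assume that all $\|e_i\|$, $\|w_i\|$ and $\|Y_i\|$ are at most $p$.

We use Theorem 1(i) of Chen et al.\ (2015). Let $W_1,\dots,W_p$ be jointly Gaussian centred vectors whose joint covariance matrix is at most $q$ times its block diagonal part. Then $E\prod_i\varphi_i(W_i)\le\prod_i\{E\varphi_i(W_i)^q\}^{1/q}$ for all nonnegative measurable $\varphi_i$. For fixed $V$ this applies to $W_i=P_Ve_i$ with $q=\|\Psi\|\le C$. Let $N=\sum_i1(W_i\in A_i)$ for fixed sets $A_i$. The choice $\varphi_i=\exp(\pm1_{A_i}/q)$ gives $Ee^{\pm N/q}\le\exp\{(e^{\pm1}-1)EN/q\}$. So with probability at least $1-2e^{-x}$,
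\begin{equation}\label{chern}
EN/2-Cx\le N\le2EN+Cx .
\end{equation}

From now on $x=n\log^2p$. The triples $(P_V,c,v)$ have a $p^{-10}$-net, consisting of triples of the same kind, of size $e^{O(n\log p)}$. There are $e^{O(d)}$ sets $I$, and we take $h$ on a grid of mesh $1/p$. Thus bounds that fail with probability $O(e^{-x})$ hold simultaneously over all these choices.

The chi-squared tail gives $P(\|P_Ve_i\|\ge h)\le p^{-h^2/2+o(1)}$. By the symmetry of a ball,
\[
P(\|P_Ve_i-c\|\le\eta/3)\ge p^{-\|c\|^2/2}P(\|P_Ve_i\|\le\eta/3)=p^{-\|c\|^2/2-o(1)}.
\]
Apply \eqref{chern} to these events on the net. Moving off the net changes each norm by at most $p^{-8}$, which proves (a) and (b).

For (d), let $(V',c',v')$ be the net triple near $(V,c,v)$, and put
\[
S'=\{i:\|P_{V'}Y_i-c'\|\le\eta-p^{-2}\},\qquad T'=\{i:\big|\,\|P_{V'}Y_i-c'\|-\eta\,\big|\le p^{-2}\}.
\]
Then $S'\subset S\subset S'\cup T'$. The density of $P_{V'}Y_i$ is at most $(\log p)^K$, so $E|T'|\le1$, and $|T'|\le Cx$ by \eqref{chern}.

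Since $v'\perp V'$, the vector $(\ip{e_i}{v'})_{i\le p}\sim N(0,\Psi/\log p)$ is independent of $S'$. By \eqref{LM} and the Gaussian tail bound,
\begin{gather*}
\Big|\sum_{S'}\ip{e_i}{v'}^2-\frac{|S'|}{\log p}\Big|\le C(\sqrt{x|S'|}+x),\\
2\Big|\sum_{S'}\ip{w_i}{v'}\ip{e_i}{v'}\Big|\le C\Big(x\sum_{S'}\ip{w_i}{v'}^2\Big)^{1/2}\le\frac12\sum_{S'}\ip{w_i}{v'}^2+Cx .
\end{gather*}
This proves (d) for $S'$ and $v'$. Replacing $v'$ by $v$ changes the sums by $o(1)$. For the at most $Cx$ terms in $S\setminus S'$, use (c) and the inequalities $w^2/2-e^2\le(w+e)^2\le2w^2+2e^2$.
\end{proof}

The rest of the proof of Theorem \ref{th1} is deterministic, on the events above. Let $V\subset H^\perp$, let $I$ be a cell, and put $N_I=|S(V,c)\cap I|$ and $D=\|P_V\mu_I-c\|$. By \eqref{common}, a member $i$ of $I$ lies in $S(V,c)$ if $\|P_Ve_i-(c-P_V\mu_I)\|\le\eta/2$. It can lie there only if $\|P_Ve_i\|\ge D-2\eta$. So for $\dim V\le2K$ and $\|c\|\le1/\eta$,
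\begin{equation}\label{count}
mp^{-D^2/2-o(1)}-np^{o(1)}\ \le\ N_I\ \le\ (mp^{-(D-2\eta)_+^2/2}+n)p^{o(1)} .
\end{equation}

\subsection*{A.3 Screened principal components and the test}

\begin{lemma}\label{l3}
Let $V\subset H^\perp$ with $\dim V\le K$, let $c\in V$ with $\|c\|\le1/\eta$, and let $u\in V$ be a unit vector. Put $B=p^{1-(\ip{c}{u}-3\eta)_+^2/2}$, and let $N_{\max}$ be the largest $N_I$ over all cells.
\begin{enumerate}
\item[{\rm(a)}] At most $(B+n)p^{o(1)}$ elements $i$ of $S(V,c)$ have $g_i\notin J(u)$.
\item[{\rm(b)}] If $N_I^2\ge p^\eta n(n+B+N_{\max})$, then $\dist(\mu_I,U(V,c))\le\eta$.
\item[{\rm(c)}] If $\|c\|\ge\sigma_0$ and $\|P_V\mu_I-c\|\le\sqrt\eta$, then $\dist(\mu_I,U(V,c))\le\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $S=S(V,c)$ and $U=U(V,c)$. If $i\in S$ and $g_i\notin J(u)$, then $\ip{e_i}{u}\ge\ip{c}{u}-3\eta$. Lemma \ref{l2}(a) for $\spn(u)$ gives (a). It also shows that each cluster outside $J(u)$ has at most $(p^{-\delta}B+n)p^{o(1)}$ members in $S$.

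Put $\Lambda=\{n(n+B+N_{\max})\}^{1/2}$. The clusters in $J(u)$ have a bounded number of cells, so (a) gives $\Phi\le\Lambda p^{o(1)}$ in Lemma \ref{l2}(d). Since $\alpha<\delta$, we have $p^{-2\delta}B\le p^{1-2\delta}\le n$, and hence $p^{-\delta}B+n\le2\Lambda$.

Consider the unit vectors $v\in(H+V)^\perp$ that are orthogonal to the columns of $X$ and of $Z_j$, $j\in J(u)$. These are at most $C/\eta^2\le K$ linear constraints. For such $v$ only the clusters outside $J(u)$ contribute to $\sum_S\ip{w_i}{v}^2$, and \eqref{bessel} bounds this sum by $\Lambda p^{o(1)}$. By Lemma \ref{l2}(d) and the Courant--Fischer theorem, the $(K+1)$-th eigenvalue of the compressed matrix is at most $|S|/\log p+\Lambda p^{o(1)}$. The lower bound in Lemma \ref{l2}(d) now gives
\begin{equation}\label{resid}
\sum_{i\in S}\ip{w_i}{v}^2\le\Lambda p^{o(1)}\qquad\text{for every unit vector }v\perp H+U .
\end{equation}
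Suppose $\dist(\mu_I,U)>\eta$, and let $v$ be the direction of the projection of $\mu_I$ on $(H+U)^\perp$. By \eqref{common}, $\ip{w_i}{v}\ge\eta/2$ for all $i\in I$. Then \eqref{resid} gives $N_I\le\Lambda p^{o(1)}$, contrary to $N_I\ge p^{\eta/2}\Lambda$. This proves (b).

For (c), take $u=c/\|c\|$. By \eqref{count}, $N_I\ge mp^{-\eta}$. Also $N_{\max}\le Cm$ and $B\le p^{1-\sigma_0^2/2+C\eta}=mp^{\alpha-\epsilon/4+C\eta}$. So the right side of the condition in (b) is at most $m^2p^{C\eta}(p^{-\alpha}+p^{-\epsilon/4})$, and (b) applies.
\end{proof}

\begin{lemma}\label{l4}
Every $c\in H^\perp$ within $2\eta$ of a centre passes. Every $c$ that passes is within $6\eta$ of a centre.
\end{lemma}

\begin{proof}
Let $\|c-\mu_I\|\le2\eta$. The conditions on $\|c\|$ hold by \eqref{bessel}, because $\beta b_-^2>2\delta$. Since $c\in U_c$, we have $\|P_{U_c}\mu_I-c\|\le2\eta$. By \eqref{count}, $|S(U_c,c)|\ge mp^{-2\eta^2-o(1)}$, so $c$ passes.

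Conversely, let $c$ pass. Apply Lemma \ref{l3}(a) with $V=\spn(c)$ and $u=c/\|c\|$. The lower bound on $\|c\|$ gives $B\le mp^{-\eta}$. As $S(U_c,c)\subset S(V,c)$, all but a vanishing fraction of $S(U_c,c)$ lies in the clusters of $J(u)$. So one of their cells, $I$, has at least $mp^{-3\eta^2-o(1)}$ members in $S(U_c,c)$. The upper bound in \eqref{count} forces $\|P_{U_c}\mu_I-c\|\le(2+\sqrt6)\eta+o(1)\le5\eta$. Then $\|P_V\mu_I-c\|\le5\eta$ as well, and Lemma \ref{l3}(c) gives $\dist(\mu_I,U_c)\le\eta$. Hence $\|\mu_I-c\|\le6\eta$.
\end{proof}

\subsection*{A.4 Proof of Theorem \ref{th1}}

\noindent{\bf The library}. By Lemma \ref{l4}, each library vector is within $6\eta$ of a centre. Distinct library vectors have distinct centres, since they are more than $12\eta$ apart. So the library has $O(d)=o(p)$ elements, and Step 3 processes all choices from the final library. Call the resulting subspaces $V$ \emph{searched}.

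By \eqref{sep}, each library vector is close to the centres of only one cluster, which we call its owner. Let $\wh R$ be the set of owners. Call a cell \emph{found} if a library vector is within $14\eta$ of its centre. A found cell belongs to a cluster in $\wh R$. Two rules follow.
\begin{enumerate}
\item[(F1)] If $V$ is searched, $c\in\cN(V)$ and $\dist(\mu_I,U(V,c))\le\eta$, then $I$ is found.
\item[(F2)] If $V$ is searched and $\|P_V\mu_I\|\ge\sigma_0+\eta$, then $I$ is found.
\end{enumerate}
For (F1), some candidate $c'$ is within $2\eta$ of $\mu_I$ and passes. It is either added or within $12\eta$ of a library vector. For (F2), choose $c\in\cN(V)$ within $\eta$ of $P_V\mu_I$, and use Lemma \ref{l3}(c) and (F1).

\medskip\noindent{\bf Every cell of a cluster in $\wh R$ is found}. Call two cells of a cluster adjacent if the lines through their centres make an angle at most $C\eta$. For a suitable $C$ this graph is connected, by the last condition in Assumption \ref{as1}. Suppose $I$ is found through the library vector $c$, and $I'$ is adjacent to $I$. The projection of $\mu_{I'}$ on the searched subspace $\spn(c)$ has length at least $\sqrt\beta\,b_--C\eta>\sigma_0+\eta$. So $I'$ is found by (F2), and the claim follows.

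This has two consequences. First, the library vectors of one owner are connected in Step 4, and by \eqref{sep} those of different owners are not joined. So the groups are labelled by $\wh R$. Secondly, for $k\in\wh R$ fix a basis of $\RR^{r_k}$ inside $\cB_k$, and choose a library vector within $15\eta$ of each of its $r_k$ signal paths. Call these the \emph{representatives} of $k$. Each column of $Z_k/\sqrt n$ is within $C\eta$ of a combination of the representatives with coefficients bounded by $C$. By Lemma \ref{l1}(c), the basis of $H$ has the same property for $X/\sqrt n$.

\medskip\noindent{\bf Predictors are searched}. Let $j\notin\wh R$ and $s=\beta v_j(\wh R)\ge\epsilon$. Let $b$ attain the maximum in \eqref{vj}, and let $\mu$ be a centre within $\eta/4$ of $\mu(j,b)$. We claim that a searched subspace $V_0$, generated by at most $C/\eta^2$ vectors, satisfies
\begin{equation}\label{pred}
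\|P_{V_0}\mu\|\ge\sqrt s-C\eta .
\end{equation}

The variable $E(b^\top z_{t,j}\mid\cF_{\wh R})$ is a linear combination of leads and lags of the common factors and the factors in $\wh R$. By Assumption \ref{as2}, its absolute coefficients weighted by one plus the absolute lag sum to at most $C$. Discard the coefficients smaller than $\eta^2$ in absolute value, and those at lags beyond $1/\eta$. At most $C/\eta^2$ remain. The discarded ones have Euclidean norm at most $C\eta$, so the predictor changes by at most $C\eta$ in $L^2$.

Let $\psi\in\RR^n$ be the remaining combination of shifted columns of $(X,Z)$, multiplied by $(\theta/\log p)^{1/2}$. Lemma \ref{l1}(a) holds in operator norm, so it applies although $\wh R$ is random. It shows that $\|\psi\|^2$ and $\ip{\psi}{\mu}$ are within $C\eta$ of $s$. Replace each column by its approximation from the representatives or from the basis of $H$. Shifts are contractions and the coefficients are absolutely summable, so the result $\psi'$ is within $C\eta$ of $\psi$. The vector $P_{H^\perp}\psi'$ lies in a searched subspace $V_0$ of the stated kind. Its norm is at most $\sqrt s+C\eta$, and by \eqref{common} its inner product with $\mu$ is at least $s-C\eta$. This proves \eqref{pred}.

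\medskip\noindent{\bf The inclusion in part (i)}. If $s>2(\delta-\alpha)+\epsilon$, then \eqref{pred} and (F2) put $j$ in $\wh R$, a contradiction. So $\beta v_j(\wh R)\le2(\delta-\alpha)+\epsilon$ for all $j\notin\wh R$. The inclusion follows from the minimality of $\cR(h)$.

\medskip\noindent{\bf The inclusion in part (ii)}. Suppose $s>s_*+\epsilon$. We show that some cell outside $\wh R$ is found, which is again a contradiction. The subspace $V_0$ must first be enlarged, so that the screen can exclude the known clusters that are correlated with the predictor.

Given $V_l$, let $u_l$ be the direction of $P_{V_l}\mu$. Obtain $V_{l+1}$ by adding the representatives of all clusters in $J(u_l)\cap\wh R$. The increments $P_{V_{l+1}}\mu-P_{V_l}\mu$ are orthogonal, so one of them, with $l\le C/\eta^2$, has norm at most $\eta$. Put $V=V_{l+1}$, $u=u_l$ and $\sigma=\|P_{V_l}\mu\|$. The subspace $V$ has at most $C/\eta^4\le K$ generators, so it is searched. Moreover
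\[
\|P_V\mu-\sigma u\|\le\eta,\qquad (s_*+\epsilon/2)^{1/2}\le\sigma<\sigma_0+\eta<t_*,
\]
where the upper bound on $\sigma$ follows from (F2) and $j\notin\wh R$.

Choose $c\in\cN(V)$ within $\eta$ of $t_*u$, and put $Q=p^{1-t_*^2/2}$. By \eqref{ident}, $n\le Qp^{o(1)}$. The quantity $B$ in Lemma \ref{l3} is at most $Qp^{C\eta}$. We claim that
\begin{equation}\label{known}
N_I\le Qp^{C\eta}\qquad\text{for every cell $I$ of a cluster in }\wh R .
\end{equation}
For clusters outside $J(u)$ this is Lemma \ref{l3}(a). For clusters in $J(u)\cap\wh R$ we have $\dist(\mu_I,V)\le C\eta$, so $\|P_V\mu_I-c\|\ge\sqrt\beta\,b_--t_*-C\eta$. The condition $\beta b_-^2>\beta_*$ gives $(\sqrt\beta\,b_--t_*)_+^2\ge t_*^2-2\delta$; when $\alpha\ge\delta/2$, the right side is not positive. Now \eqref{known} follows from \eqref{count}.

The cell with centre $\mu$ has $D\le t_*-\sigma+2\eta$. By \eqref{ident},
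\[
mp^{-(t_*-\sqrt{s_*})^2/2}=(p^\gamma Q)^{1/2}.
\]
Since $(s_*+\epsilon/2)^{1/2}\le\sigma<t_*$, the lower bound in \eqref{count} shows that this cell has at least $(nQ)^{1/2}p^{c_1}$ members in $S(V,c)$, for some $c_1>0$ that does not depend on $\eta$.

Let $I$ have the largest count among the cells of clusters outside $\wh R$. Then $N_I^2\ge nQp^{2c_1}$ and $N_I\ge np^{c_1-o(1)}$. By \eqref{known}, $N_{\max}\le N_I+Qp^{C\eta}$. So the condition of Lemma \ref{l3}(b) holds, and $I$ is found by (F1). This is the required contradiction.

\medskip\noindent{\bf Memberships}. Fix $j\in\wh R$. Let $i$ lie in a cell of cluster $j$ that is found through $c$. Then $\|P_{U_c}Y_i-c\|\le15\eta+\|P_{U_c}e_i\|$. So $i$ is missed only if $\|P_{U_c}e_i\|\ge\eta$.

Now let $i\notin G_j$ be included through a library vector $c$ owned by $j$, and put $u=c/\|c\|$. If $g_i\notin J(u)$, then $\ip{e_i}{u}\ge\sqrt{2\delta}+\sqrt\eta-18\eta$. By Lemma \ref{l2}(a), there are at most $mp^{-\eta}$ such $i$. Otherwise $i$ lies in a cell $I$ of another cluster in $J(u)$. We have $\|P_{U_c}\mu_I-c\|>18\eta$, for if not, Lemma \ref{l3}(c) would give $\|\mu_I-c\|\le19\eta$, contrary to \eqref{sep}. Hence $\|P_{U_c}e_i\|\ge\eta$.

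Only a bounded number of cells and library vectors occur in these cases. Lemma \ref{l2}(a) therefore gives $|\wh G_j\triangle G_j|\le mp^{-\eta^2/2+o(1)}$, which is the first claim in \eqref{recover}.

\medskip\noindent{\bf Factors}. Compare the matrices with columns $P_{H^\perp}Y_i$ and $\mu_i1(i\in G_j)$, for $i\in\wh G_j$. By \eqref{common}, Lemma \ref{l2}(c) and the membership bound, their difference has norm $o(\sqrt m)$. By Lemma \ref{l1}(a,b) and the membership bound, the second matrix has the same column space as $Z_j$, and its $r_j$ nonzero singular values are at least $\sqrt m/C$. The inequalities of Weyl and Wedin give the other two claims in \eqref{recover}. \qed

\subsection*{A.5 Proof of Theorem \ref{th2}}

All probabilities in this section are conditional on $g_2=j$. Call the clusters outside $R$ hidden. We split the data into a part that carries the predictable signal and a part that carries the rest, and we reveal the first part.

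Put $\bar z_{t,k}=E(z_{t,k}\mid\cF_R)$ and $\zeta_{t,k}=z_{t,k}-\bar z_{t,k}$. The Gaussian process $\zeta$ is independent of $\cF_R$. For a constant $\tau\in(0,1)$, write $\varepsilon=(1-\tau)^{1/2}\varepsilon'+\tau^{1/2}\varepsilon''$, with independent standard Gaussian arrays $\varepsilon'$ and $\varepsilon''$. Then $y=y'+\tau^{1/2}y''$, where
\begin{gather*}
y'_{ti}=a_i^\top x_t+\theta^{1/2}b_i^\top\bar z_{t,g_i}+(1-\tau)^{1/2}\varepsilon'_{ti},\\
y''_{ti}=\chi_{ti}+\varepsilon''_{ti},\qquad \chi_{ti}=(\theta/\tau)^{1/2}b_i^\top\zeta_{t,g_i}.
\end{gather*}
Let $\cS$ be generated by $y'$ and by the information allowed in an $R$-assisted polynomial. Given $\cS$, the pairs $(g_i,b_i)$ are independent of each other and of $(\zeta,\varepsilon'')$, whose law is unchanged. Also, $F$ is then a polynomial in $y''$ of no larger degree. For hidden $k$ put
\[
q_i(k)=P(g_i=k\mid\cS),\qquad W=\max_{k\ \rm hidden}\sum_{i=1}^pq_i(k)^2 .
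\]
Note that $W\ge1$, because $q_2(j)=1$. Constants may now depend on $\tau$. The next lemma does not use \eqref{size}.

\begin{lemma}\label{l5}
If $F$ has degree at most $D$, then
\[
E(F\xi\mid\cS)^2\le E(F^2\mid\cS)\;q_1(j)^2\Big\{1+\sum_{1\le l\le D/2}(Cl^4n\theta^2W)^l\Big\}.
\]
\end{lemma}

\begin{proof}
We work conditionally on $\cS$. Theorem 2.2 of Schramm and Wein (2022), in its cumulant form, concerns a signal $\chi$ observed in independent standard Gaussian noise. It states that
\begin{equation}\label{SW}
\frac{\{E(F\xi)\}^2}{EF^2}\le\sum_{k=0}^D\frac1{k!}\sum_{\omega_1,\dots,\omega_k}\cum(\xi,\chi_{\omega_1},\dots,\chi_{\omega_k})^2 ,
\end{equation}
where each $\omega$ runs over the pairs $(t,i)$. They take the target to be a function of $\chi$, but replacing $\xi$ by $E(\xi\mid\chi)$ changes neither side.

Given all the pairs $(g_i,b_i)$, $\xi$ is constant and $\chi$ is a centred Gaussian array. Denote its covariances by $M_{\omega\omega'}$. By the law of total cumulance (Brillinger 1969), the cumulants in \eqref{SW} vanish for odd $k$. For $k=2l$, each is a sum over the $(2l-1)!!$ pairings of the indices of a joint cumulant of $\xi$ and $l$ of these covariances. Since $\{(2l-1)!!\}^2\le(2l)!$, the Cauchy--Schwarz inequality bounds \eqref{SW} by $\sum_{0\le l\le D/2}T_l$, where $T_0=q_1(j)^2$ and
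\[
T_l=\sum\cum(\xi,M_{\omega_1\omega_1'},\dots,M_{\omega_l\omega_l'})^2 .
\]
The sum is over all $\omega_a=(t_a,i_a)$ and $\omega_a'=(t_a',i_a')$, $1\le a\le l$.

For hidden $k,k'$ put $\kappa_{kk'}(h)=\|\cov(\zeta_{h,k},\zeta_{0,k'})\|$, and put $\kappa_{kk'}(h)=0$ if either label is not hidden. Let $\kappa_{kk'}=\sum_h\kappa_{kk'}(h)$, which is symmetric in $k,k'$. The covariance of $\zeta$ is the Schur complement of $\Gamma_R$ in the covariance of all the factors. So Assumption \ref{as2} gives
\begin{equation}\label{rows}
\max_k\sum_{k'}\kappa_{kk'}\le C,\qquad |M_{(t,i)(t',i')}|\le C\theta\,\kappa_{g_ig_{i'}}(t-t').
\end{equation}

Form the multigraph with edges $\{i_a,i_a'\}$, whose vertices are these endpoints together with the root $1$. If it is disconnected, the variables in the cumulant split into two independent families, and the cumulant is zero. There are at most $(2l+1)^{2l}$ patterns of equalities among $1,i_1,i_1',\dots,i_l,i_l'$. Fix a connected pattern and a spanning tree of it. The tree has at most $l$ vertices other than the root.

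Expand the cumulant into products of moments, indexed by the partitions of its $l+1$ variables. The absolute coefficients sum to at most $(l+1)^l$. A product of moments is a single expectation, in which each block of the partition uses its own independent copy of all the pairs $(g_i,b_i)$. The squared cumulant is thus a combination, with total absolute weight at most $(l+1)^{2l}$, of terms indexed by two partitions. By \eqref{rows}, each term is at most
\[
(C\theta)^{2l}\,E\Big[\xi\tilde\xi\prod_{a=1}^l\kappa_{g^a_{i_a}g^a_{i_a'}}(t_a-t_a')\;\kappa_{\tilde g^a_{i_a}\tilde g^a_{i_a'}}(t_a-t_a')\Big]
\]
in absolute value. Here $g^a$ is the copy of the labels used for edge $a$ under the first partition. Tildes refer to the independent copies used under the second.

Fix the two partitions and sum over the indices. Summation over $t_a$ and $t_a'$ bounds the factor for edge $a$ by $n\,\kappa_{g^a_{i_a}g^a_{i_a'}}\kappa_{\tilde g^a_{i_a}\tilde g^a_{i_a'}}$. For edges outside the tree, bound this by $Cn$.

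Now take a leaf $i\ne1$ of the tree. Its labels occur in only one remaining factor, through two independent copies, and they are independent of everything else in the expectation. Let $k$ and $\tilde k$ be the two labels of its parent in that factor. Integrating out the labels of the leaf and summing over its index gives at most
\[
\sum_{k',\tilde k'\ \rm hidden}\kappa_{kk'}\,\kappa_{\tilde k\tilde k'}\sum_iq_i(k')q_i(\tilde k')\le CW,
\]
by \eqref{rows} and the Cauchy--Schwarz inequality. The bound does not depend on $k$ and $\tilde k$. So we may delete the leaf and repeat, until only $E(\xi\tilde\xi)=q_1(j)^2$ remains. As $W\ge1$, we obtain
\[
T_l\le q_1(j)^2(2l+1)^{2l}(l+1)^{2l}(Cn\theta^2W)^l,
\]
which proves the lemma.
\end{proof}

It remains to bound $q_1(j)$ and $W$. Put $s=s_*-\epsilon/2$. Every hidden $k$ has $\beta v_k(R)\le s_*-\epsilon$. The covariance of the process $\bar z$ is dominated by that of $z$. Apply \eqref{LM} to its paths on a finite net of unit loadings for each cluster. If $\tau$ is small enough, we find that with probability at least $1-Cde^{-n/C}$,
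\begin{equation}\label{energy}
\frac{\theta}{1-\tau}\sum_{t=1}^n(b^\top\bar z_{t,k})^2\le s\log p\qquad\text{for all hidden $k$ and all }b\in\cB_k .
\end{equation}

Condition on $\cF_R$ and assume \eqref{energy}. Let $i\ne2$, and let $\ell_k$ be the likelihood ratio of the series $(y'_{ti})_{t\le n}$ under $g_i=k$ against $g_i=0$. Bayes' formula gives $q_i(k)\le\min(1,\pi_k\ell_k/\pi_0)\le Cp^{-\delta a}\ell_k^a$ for $0<a\le1$. The ratio $\ell_k$ is a mixture of Gaussian likelihood ratios whose squared standardised shifts are at most $s\log p$. By Jensen's inequality, $E(\ell_k^{1+a}\mid g_i=0)\le p^{a(1+a)s/2}$. Therefore
\begin{equation}\label{overlap}
Eq_i(k)^2=\pi_kE\{q_i(k)\mid g_i=k\}\le C\pi_kp^{-\delta a}E(\ell_k^{1+a}\mid g_i=0)\le C\pi_kp^{-\delta a+a(1+a)s/2}.
\end{equation}

Choose the maximiser $a$ in \eqref{ident}. Since $s<s_*$, the last exponent is at most $-\alpha-2c_2$ for some $c_2\in(0,\gamma/2)$. Thus $\sum_{i\ne2}q_i(k)^2$ has mean at most $Cp^{\gamma-2c_2}$. Its terms are conditionally independent and lie in $[0,1]$. By Chernoff's inequality and a union bound over $k$, we have $W\le p^{\gamma-c_2}$ except with probability $d\exp(-p^{\gamma-c_2}/C)$. In that case $n\theta^2W\le p^{-c_2+o(1)}$.

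Take $c_0=c_2/5$. Outside an event of probability $o(p^{-2})$, the expression in braces in Lemma \ref{l5} is at most $2$. On that event use $E(F\xi\mid\cS)^2\le E(F^2\mid\cS)$. We may assume $0<EF^2<\infty$. The Cauchy--Schwarz inequality and \eqref{overlap} give, for large $p$,
\[
\{E(F\xi)\}^2/EF^2\le2Eq_1(j)^2+o(p^{-2})\le p^{-\alpha}\pi_j .
\]
Finally, $E(F-\xi)^2\ge\pi_j-\{E(F\xi)\}^2/EF^2$, which proves \eqref{hard}. \qed

\subsection*{A.6 Proofs of Theorems \ref{th3} and \ref{th4}}

\noindent{\bf Theorem \ref{th3}(i)}. By \eqref{common}, each centre is within $2\eta$ of a point of $\cN(H^\perp)$. By Lemma \ref{l4}, every cell is found and every library vector is within $6\eta$ of a centre. The arguments of Section A.4 for Steps 4 and 5 apply unchanged.

\medskip\noindent{\bf Theorem \ref{th3}(ii)}. Given all the factors, the series are independent. So the best estimator is the posterior probability $q$ of $g_1=j$, given the factors and the first series. Its risk is $\pi_j-Eq^2$. Choose $s$ with $\beta b_+^2<s<2\delta$. Then \eqref{energy} holds with $z$ in place of $\bar z$ and $\tau=0$, except with probability $Cde^{-n/C}$, and \eqref{overlap} applies to $q$. For small $a$ its exponent is negative. Hence $Eq^2=o(\pi_j)$.

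\medskip\noindent{\bf Theorem \ref{th4}(i)}. Take $\beta=\beta_0$ with $\beta_0b_-^2>2\delta$, and fix any admissible $\sigma_0$. In Section A.4, searched subspaces of dimension above one were needed only for \eqref{pred} and the two inclusions. All the other conclusions remain valid, so it suffices to show that $R_0\subset\wh R$.

Let cluster $j$ be joined to the common factors or to a cluster in $\wh R$. The correlation of size $\rho_0$ occurs at a lag $k$ with $|k|\le C/\rho_0\le K$, by Assumption \ref{as2}. Expand the two coordinates concerned, using a fixed basis in $\cB_j$ on one side, and the representatives or the basis of $H$ on the other. By Lemma \ref{l1}(a), there are a centre $\mu_I$ of cluster $j$ and a unit vector $u$, proportional to a representative or to a basis vector of $H$, such that
\[
|\ip{L^ku}{\mu_I}|\ge\rho_0\sqrt{\beta_0}/C_1-C\eta .
\]
Here $C_1$ does not depend on $\beta_0$. Choose $\beta_0$ so large that $\rho_0\sqrt{\beta_0}/C_1>\sqrt{2\delta}$, and then choose $\eta$ small. By \eqref{common}, rule (F2) applies to $V=\spn(P_{H^\perp}L^ku)$, so $j\in\wh R$. Induction along paths gives $R_0\subset\wh R$.

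The library has $O(d)$ elements. So $O(d)$ screened matrices are formed and diagonalised, each at cost $O(pn_0^2)$, and this dominates the other operations.

\medskip\noindent{\bf Theorem \ref{th4}(ii)}. Use the construction of Section A.5 with $R=R_0$ and $\tau=1/2$. The hidden factors are independent of $\cF_R$, so $\bar z_{t,k}=0$ and $\ell_k=1$ for hidden $k$. Hence $q_i(k)\le Cp^{-\delta}$ for $i\ne2$, and $W\le1+Cp^{1-2\delta}$. Since $2\gamma-(1-2\delta)_+=\gamma+\min(\gamma,\delta-\alpha)$, the condition on $n$ gives $n\theta^2W\le Cp^{-\epsilon}$. Lemma \ref{l5} with $c_0=\epsilon/5$ yields $\{E(F\xi)\}^2/EF^2\le Cp^{-2\delta}\le p^{-\alpha}\pi_j$, and \eqref{hard} follows. \qed

\section*{References}
\begin{description}\setlength{\itemsep}{0pt}
\item Ando, T. and Bai, J. (2017). Clustering huge number of financial time series: a panel data approach with high-dimensional predictors and factor structures. {\sl Journal of the American Statistical Association}, {\bf 112}, 1182--1198.
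\item Azar, E. and Nadler, B. (2024). Semi-supervised sparse Gaussian classification: provable benefits of unlabeled data. {\tt arXiv:2409.03335}.
\item Bair, E., Hastie, T., Paul, D. and Tibshirani, R. (2006). Prediction by supervised principal components. {\sl Journal of the American Statistical Association}, {\bf 101}, 119--137.
\item Barbier, J., Dia, M., Macris, N., Krzakala, F., Lesieur, T. and Zdeborov\'a, L. (2016). Mutual information for symmetric rank-one matrix estimation: a proof of the replica formula. {\sl Advances in Neural Information Processing Systems}, {\bf 29}.
\item Berthet, Q. and Rigollet, P. (2013). Complexity theoretic lower bounds for sparse principal component detection. {\sl Conference on Learning Theory}.
\item Brennan, M. and Bresler, G. (2019). Optimal average-case reductions to sparse PCA: from weak assumptions to strong hardness. {\sl Conference on Learning Theory}.
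\item Brillinger, D.R. (1969). The calculation of cumulants via conditioning. {\sl Annals of the Institute of Statistical Mathematics}, {\bf 21}, 215--218.
\item Carpentier, A. and Verzelen, N. (2026). Low-degree lower bounds for clustering in moderate dimension. {\tt arXiv:2602.23023}.
\item Chen, W.-K., Dafnis, N. and Paouris, G. (2015). Improved H\"older and reverse H\"older inequalities for Gaussian random vectors. {\sl Advances in Mathematics}, {\bf 280}, 643--689.
\item Deshpande, Y. and Montanari, A. (2016). Sparse PCA via covariance thresholding. {\sl Journal of Machine Learning Research}, {\bf 17}.
\item Ding, Y., Kunisky, D., Wein, A.S. and Bandeira, A.S. (2019). Subexponential-time algorithms for sparse PCA. {\tt arXiv:1907.11635}.
\item Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. {\sl The Annals of Statistics}, {\bf 32}, 962--994.
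\item Even, B., Giraud, C. and Verzelen, N. (2025). Computational lower bounds in latent models: clustering, sparse-clustering, biclustering. Preprint.
\item Giglio, S., Xiu, D. and Zhang, D. (2025). Test assets and weak factors. {\sl Journal of Finance}, {\bf 80}, 259--319.
\item Hou, W., Gao, Z. and Tsay, R.S. (2026). Supervised factor-augmented matrix regression with weak factors. {\tt arXiv:2611.08941}.
\item Kudekar, S., Richardson, T. and Urbanke, R. (2011). Threshold saturation via spatial coupling: why convolutional LDPC ensembles perform so well over the BEC. {\sl IEEE Transactions on Information Theory}, {\bf 57}, 803--834.
\item Lam, C. and Yao, Q. (2012). Factor modeling for high-dimensional time series: inference for the number of factors. {\sl The Annals of Statistics}, {\bf 40}, 694--726.
\item Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. {\sl The Annals of Statistics}, {\bf 28}, 1302--1338.
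\item Onatski, A. (2012). Asymptotics of the principal components estimator of large factor models with weakly influential factors. {\sl Journal of Econometrics}, {\bf 168}, 244--258.
\item Romanov, E., Bendory, T. and Ordentlich, O. (2022). On the role of channel capacity in learning Gaussian mixture models. {\sl Conference on Learning Theory}.
\item Schramm, T. and Wein, A.S. (2022). Computational barriers to estimation from low-degree polynomials. {\sl The Annals of Statistics}, {\bf 50}, 1833--1858.
\item Zhang, B., Pan, G., Yao, Q. and Zhou, W. (2021). Factor modelling for clustering high-dimensional time series. {\tt arXiv:2101.01908}.
\end{description}

\end{document}
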